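\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sat}{\operatorname{sat}}

\begin{document}

\title{Affine Watermarking Against Hybrid Attacks on Multi-Agent Systems: Certified Tracking and the Price of Insiders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a hybrid attack on a multi-agent system, Byzantine agents can pass their watermark keys to an attacker on the links. This paper studies what multiplicative and additive watermarks can then guarantee, and at what cost. We consider $N$ followers with pre-distributed secret keys, who must learn a bounded constant invariant of a trusted leader over Gaussian links. The attacker may rewrite any link and adaptively capture $L$ followers. For the communication layer, a correlation receiver gives an error envelope that, with prescribed probability, holds at all times under any such attack. For the agent layer, an adaptive relay rule gives mean-square tracking at rate $O(1/k)$ whenever one unknown path from the leader stays unattacked. For hybrid attacks, we determine the least factor by which security increases the asymptotic mean-square error of followers who hear the leader's broadcast and do not communicate. The minimum is over all affine watermarks with keys that are i.i.d.\ in time, and all detectors with vanishing false-alarm probability. The factor is exactly $4$ for $L=0$ and exactly $4N$ for $L=N-1$. In between, its order is $\min\{N,L^2\}$, up to a factor $\log N$ that disappears when $N$ is polynomial in $L$.
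\end{abstract}

\section{Introduction}

Cyber-physical systems close their loops over networks, so forged data can cause physical damage. Watermarking is a standard active defense. Additive watermarks were introduced against replay attacks in \cite{mo}. They restrict undetected sensor attacks to zero asymptotic power in several classes of linear systems \cite{sk}, and have been applied to platoons \cite{porter}. Multiplicative watermarks avoid a control cost because the receiver removes them \cite{ft}. Secret tags are also used in physical-layer authentication \cite{yu}.

In multi-agent systems (MASs), the agents themselves may be compromised. Mean-subsequence-reduced algorithms tolerate this on robust graphs \cite{leblanc,up}, and multi-hop relays weaken the graph requirement \cite{yi}. Without keys, connectivity $2L+1$ is needed against $L$ Byzantine agents \cite{dolev}. Digital authentication lowers this requirement \cite{bf}.

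Gao \emph{et al.} \cite{gao} consider both layers together and ask for guarantees in the transient stage as well as the steady stage. They send two copies of the state, each with a multiplicative and an additive watermark. They add an envelope test, so that harmless misbehavior is tolerated, and use two-hop paths to separate the two kinds of attacks. Their analysis of links concerns diagonal affine attacks that do not depend on the watermark, in the limit of large watermark parameters.

Their setting raises a further question, because \emph{a Byzantine agent holds watermark keys}. If all agents share one watermark, a single insider can disclose it to the link attacker. A separate watermark for each link protects only one hop. To be checked behind untrusted relays, or on a broadcast channel, one signal must serve many followers, some of whom help to forge it. We ask whether an affine watermark can do this, and how much accuracy must be given up.

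The closest earlier results are digital. Multi-receiver authentication is possible with overhead linear in the number of insiders \cite{dfy}. Constructions from cover-free families and lower bounds appear in \cite{canetti,bdf}. Quadratic lower bounds are known for cover-free set systems \cite{dr} and fingerprinting codes \cite{tardos}. None of these settles the question above, where keys may have any joint distribution and a forgery may be far smaller than the noise.

The contributions of this paper are the following. They assume a trusted leader with a bounded constant invariant, Gaussian links, and keys distributed in advance.

\begin{enumerate}
\item A Gaussian affine watermark is read by correlation. Each normal follower computes an envelope for its own error, valid from the first round under arbitrary link attacks and $L$ insiders. No graph condition is needed (Theorem~\ref{th1}).

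\item Relays mix watermarked signals with weights trained on their own keys. Every follower with one unattacked path from the leader tracks it in mean square at rate $O(1/k)$. This graph condition is also necessary (Theorem~\ref{th2}).

\item For non-communicating followers of a common broadcast, the price of security is determined over all affine watermarks with i.i.d.\ keys (Theorem~\ref{th3}). It is $4$ without insiders and $4N$ with $N-1$ insiders. In general, its order is $\min\{N,L^2\}$ up to a factor $\log N$. Once $L/\sqrt N\to\infty$, the insiders cost asymptotically as much as $N-1$ insiders do. The quadratic lower bound persists, up to a logarithm, for static memoryless attackers (Proposition~\ref{pr1}).
\end{enumerate}

Section~\ref{s2} gives the model. Section~\ref{s3} treats the communication layer, the agent layer and hybrid attacks in turn. Section~\ref{s4} works through a platoon, and Section~\ref{s5} concludes.

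\section{Preliminaries}\label{s2}

\subsection{Notations and Graph Theory}

The projection of $\mathbb R$ onto $[-\beta,\beta]$ is $\sat_\beta$. The letters $c,C$ denote positive absolute constants. Constants in $O(\cdot)$ may depend on the fixed parameters and the protocol.

The network is a directed graph on $\{0,\dots,N\}$, with leader $0$. The in-neighbors of agent $i$ form the set $N_i^+$. A path is \emph{clean} under an attack if, almost surely, none of its links or agents is ever attacked.

\subsection{System Description}

As in \cite{gao}, the agents obey
\begin{equation*}
x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad x_i(k)\in\mathbb R^n,
\end{equation*}
where $A$ is a companion matrix with last row $[\rho_1,\dots,\rho_n]$ and $B=[0,\dots,0,1]^\top$. The gains are $K_2=[b_1,\dots,b_{n-1},1]$ and
\[
K_1=-[\rho_1,\dots,\rho_n]+K_2-[0,b_1,\dots,b_{n-1}].
\]
The leader applies $u_0=K_1x_0$. Since $K_2(A+BK_1)=K_2$, the scalar $\theta=K_2x_0(k)$ is constant.

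\begin{ass}\label{as1}
The polynomial $z^{n-1}+b_{n-1}z^{n-2}+\dots+b_1$ is Schur stable. A bound on $|\theta|$ is known, and units are chosen so that $|\theta|\le1$.
\end{ass}

A follower whose latest estimate is $\hat\theta_i$ applies $u_i=K_1x_i+\hat\theta_i-K_2x_i$. Its error $\tilde x_i=x_i-x_0$ satisfies
\begin{equation}\label{filter}
\tilde x_i(k+1)=(A+BK_1-BK_2)\tilde x_i(k)+B(\hat\theta_i-\theta).
\end{equation}
The matrix in \eqref{filter} is a companion matrix with last row $-[0,b_1,\dots,b_{n-1}]$, so it is Schur stable. Tracking therefore reduces to estimating $\theta$.

Time is divided into rounds $t=1,2,\dots$ of $\Delta$ steps. Each link adds independent $\mathcal N(0,\sigma^2)$ noise, $\sigma>0$, to every scalar at the receiving end.

\begin{defn}\label{df1}
An \emph{affine watermark} is an i.i.d.\ sequence $(M(t),F(t),Z_1(t),\dots,Z_N(t))$, whose law does not depend on $\theta$, with $M(t),F(t)\in\mathbb R^{n_s}$. In round $t$ the leader sends
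\[
s(t)=M(t)\theta+F(t),
\]
subject to $\E\|s(t)\|^2\le2$ for all $|\theta|\le1$. Follower $i$ is given the keys $Z_i(t)$. The dimension $n_s$ and the joint law within a round are arbitrary.
\end{defn}

The value $2$ is a normalization. The two-copy watermark of \cite{gao}, applied to $\theta$ and rescaled, has $n_s=2$ and $Z_i=(M,F)$.

\begin{ass}\label{as2}
The attacker knows the graph, the protocol and $\theta$. It knows every variable of earlier rounds, including keys and noises, and every signal sent so far in the current round. It may replace the value entering any link. Before any round it may capture followers, at most $L\le N-1$ in total. A captured follower becomes Byzantine and gives up its whole key sequence. The leader is never captured.
\end{ass}

A statement about follower $i$ refers to attacks that do not capture $i$.

\section{Main Results}\label{s3}

\subsection{Detection Strategy for Attacks on the Communication Layer}

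Each round will belong to a secret random class, and only the holders of that class receive its watermark. Sets $\mathcal A_1,\dots,\mathcal A_N\subseteq\{1,\dots,D\}$ of common size $m$ are called \emph{$L$-separating} if any $L$ of them cover fewer than $m/4$ elements of any other. The following constructions are standard \cite{ks,canetti}.

\begin{Lemma}\label{le1}
There are $L$-separating sets with:
\begin{enumerate}
\item[(a)] $m=1$ and $D=N$ for every $L$, and $m=D=1$ for $L=0$;
\item[(b)] $D\le64d^2L^2$, if $L,d\ge1$ are integers and $N\le L^d$;
\item[(c)] $D\le CL^2\ln N$, if $1\le L<N$.
\end{enumerate}
\end{Lemma}

\begin{IEEEproof}
Part (a) is immediate. For (b), take a prime $q$ with $4dL<q\le8dL$. Use the graphs in $\mathbb F_q^2$ of the $q^{d+1}$ polynomials of degree at most $d$. Each has $q$ points, and two share at most $d$.

For (c), take $m$ blocks of $8L$ elements, and let each set contain one uniformly random element of each block. By Hoeffding's inequality, $L$ given sets cover at least $m/4$ elements of another with probability at most $e^{-m/32}$. A union bound succeeds once $m>32(L+1)\ln N$.
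\end{IEEEproof}

Follower $i$ holds the classes in $\mathcal A_i$. Section~\ref{s32} adds one private class for each follower. In round $t$, the class $J(t)$ equals $a$ with probability $p_a>0$. The scalars $M(t),F(t)$ are independent $\mathcal N(0,1)$ variables, independent of $J(t)$. The key $Z_i(t)$ is $(J(t),M(t),F(t))$ if $i$ holds $J(t)$, and is blank otherwise.

We write $\sum^{(a)}$ for a sum over the rounds $l\le t$ with $J(l)=a$.

\begin{algorithm}[t]
\caption{Certified envelope at follower $i$, level $\alpha\in(0,1)$}\label{al1}
\begin{algorithmic}[1]
\State During round $t$, form a scalar $y_i(t)$ from the received signals. Use no key before its round has ended.
\State After the round, for each $a\in\mathcal A_i$, update
\[
\textstyle U_a=\sum^{(a)}y_iM,\ \ Q_a=\sum^{(a)}y_iF,\ \ V_a=\sum^{(a)}y_i^2.
\]
\State Set $\tilde\theta_a=\sat_1(U_a/Q_a)$ and
\[
R_a=|Q_a|^{-1}\sqrt{2(1+V_a)\ln\big(m^2(1+V_a)/\alpha^2\big)}.
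\]
If $Q_a=0$, set $\tilde\theta_a=0$ and $R_a=\infty$.
\State Let $\hat\theta_i(t)$ be a median of the $\tilde\theta_a$. Let $\tau_i(t)$ be the $\lceil3m/4\rceil$-th smallest $R_a$.
\end{algorithmic}
\end{algorithm}

Put $v=1+\theta^2\in[1,2]$ and $e(t)=M(t)-\theta F(t)$. Then $s$ and $e$ are independent $\mathcal N(0,v)$ variables, and
\begin{equation}\label{rot}
\textstyle vF=s-\theta e,\qquad U_a-\theta Q_a=\sum^{(a)}y_ie.
\end{equation}
This orthogonality is the reason why least squares recovers a direction through an unknown nonlinearity, as observed by Brillinger \cite{brillinger,pv}. Here the attacker plays the role of the nonlinearity.

A class is \emph{exposed} once a captured follower holds it. Let $\chi_a(t)$ be the indicator that $a$ is not exposed in round $t$, and put
\[
\omega(t)=\chi_{J(t)}(t)\Big/\sum_a\chi_a(t)p_a .
\]
Let $\mathcal F_t$ be generated by all variables of earlier rounds, the captured key sequences, the attacker's coins, $s(t)$, and the noises of round $t$.

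\begin{Lemma}\label{le2}
Suppose that normal followers use no key before its round has ended. Then $\omega(t)$ and all signals of round $t$ are $\mathcal F_t$-measurable. On $\{\chi_a(t)=1\}$,
\[
\Prob(J(t)=a\mid\mathcal F_t)=p_a\omega(t),
\]
and $e(t)$ is $\mathcal N(0,v)$ conditionally on $\mathcal F_t$ and $J(t)=a$.
\end{Lemma}

\begin{IEEEproof}
Measurability follows from Assumption~\ref{as2}. The event that the captured set in round $t$ equals $\mathcal B$ is determined by earlier rounds, the coins, and the keys of $\mathcal B$. We may therefore treat $\mathcal B$ as fixed. Its keys show whether $J(t)$ is exposed. If $J(t)$ is not exposed, they show nothing else about round $t$. The claim follows because $J(t)$, $s(t)$, $e(t)$ and the noises are independent.
\end{IEEEproof}

\begin{Theorem}\label{th1}
Let Assumptions~\ref{as1} and~\ref{as2} hold, let the sets $\mathcal A_i$ be $L$-separating, and let normal followers use no key before its round has ended. On every graph and under every attack, Algorithm~\ref{al1} satisfies
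\[
\Prob\big(|\hat\theta_i(t)-\theta|\le\tau_i(t)\text{ for all }t\ge1\big)\ge1-\alpha .
\]
\end{Theorem}

\begin{IEEEproof}
Fix $a\in\mathcal A_i$. Put $\bar y(l)=\chi_a(l)\one\{J(l)=a\}y_i(l)$ and
\begin{equation}\label{SV}
S(t)=\sum_{l\le t}\bar y(l)e(l),\qquad V(t)=\sum_{l\le t}\bar y(l)^2 .
\end{equation}
By Lemma~\ref{le2} and $v\le2$, the process $\exp(zS-z^2V)$ is a nonnegative supermartingale for each real $z$. Following Robbins \cite{robbins}, integrate it against $\pi^{-1/2}e^{-z^2}dz$. This gives the supermartingale
\[
(1+V)^{-1/2}\exp\big(S^2/(4(1+V))\big),
\]
which starts at $1$. By the maximal inequality, for any $\alpha'\in(0,1)$, with probability at least $1-\alpha'$,
\begin{equation}\label{ville}
S^2\le2(1+V)\ln\big((1+V)/\alpha'^2\big)\quad\text{for all }t.
\end{equation}

Take $\alpha'=\alpha/m$ and a union bound over $a$. By \eqref{rot}, every unexposed class in $\mathcal A_i$ then has $|\tilde\theta_a-\theta|\le R_a$. At least $3m/4$ classes have $R_a\le\tau_i(t)$, and fewer than $m/4$ are exposed. More than half of the $\tilde\theta_a$ thus lie within $\tau_i(t)$ of $\theta$, and so does the median.
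\end{IEEEproof}

\begin{rmk}
Theorem~\ref{th1} covers the transient stage because it does not wait for an observer to converge. The envelope is a sequential version of Fieller's interval for a ratio \cite{fieller}. An attack may widen it, but the follower sees this and can raise an alarm.
\end{rmk}

\subsection{Tracking Strategy for Attacks on the Agent Layer}\label{s32}

We next make the envelope shrink. A Byzantine in-neighbor can cancel the useful signal at a relay, and a relay does not know the keys of the followers behind it. However, the attacker cannot tell unexposed classes apart. A signal that is good on the relay's own rounds must therefore be good on theirs too.

Give each follower $i$ an extra private class $i^*$ of probability $1/(2N)$. Give each of the $D$ other classes probability $p=1/(2D)$. Put
\[
\lambda=2+\Delta\sigma^2 .
\]
Algorithm~\ref{al2} uses the additive watermark as the pilot of a least-mean-squares combiner \cite{widrow}. Each link carries one scalar per step.

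\begin{algorithm}[t]
\caption{Relay rule at follower $i$ in round $t$}\label{al2}
\begin{algorithmic}[1]
\State Keep probability vectors $g_i^1,\dots,g_i^\Delta$ indexed by $N_i^+$, initially uniform. Set $y_i^0=0$. The leader uses $y_0^r=s(t)$ for all $r$.
\For{$r=1,\dots,\Delta$}
\State Send $y_i^{r-1}$. Apply $\sat_{t^{1/10}}$ to the value received from each $j\in N_i^+$, and call the result $z_{ij}^r$.
\State Set $y_i^r=\sum_jg_{ij}^rz_{ij}^r$.
\EndFor
\State Pass $y_i(t)=y_i^\Delta$ to Algorithm~\ref{al1}.
\State If $J(t)=i^*$, replace each $g_i^r$ by the Euclidean projection onto the simplex of
\[
g_i^r+t^{-1/2}\big(\lambda F(t)-y_i^r\big)z_i^r .
\]
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{th2}
Let Assumptions~\ref{as1} and~\ref{as2} hold, and run Algorithms~\ref{al1} and~\ref{al2} with $L$-separating sets. Suppose that a clean path with at most $\Delta$ links leads from the leader to $i$. Then, uniformly over $\theta$ and such attacks,
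\begin{equation}\label{rate}
\limsup_{t\to\infty}\,t\,\E(\hat\theta_i(t)-\theta)^2\le144\lambda D .
\end{equation}
Hence $\E\|x_i(k)-x_0(k)\|^2=O(1/k)$. Almost surely, for all large $t$,
\[
\tau_i(t)^2\le72\lambda D\ln(mt/\alpha)/t .
\]
Conversely, if a fixed set of attacked links and agents meets every path from $0$ to $i$, no protocol guarantees tracking at $i$.
\end{Theorem}

\begin{IEEEproof}
Write $o_*$ for a random variable whose $L^q$ norm is $O(t^{-1/10})$ for every $q<\infty$, uniformly over $\theta$ and the attack. It exceeds any fixed positive number with probability $O(t^{-2})$. Put
\[
[f]=\frac1t\sum_{l\le t}\omega(l)f(l),\qquad\kappa=\lambda/v .
\]

\emph{Step 1: unexposed classes see the same averages.}
Let $f(l)$ be $\mathcal F_l$-measurable, with all $L^q$ norms $O(l^{1/5})$. By Lemma~\ref{le2}, both
\[
\chi_a\big(\one\{J=a\}-p_a\omega\big)f\quad\text{and}\quad\chi_a\one\{J=a\}fe
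\]
are martingale differences. Since $\omega$ is bounded, Burkholder's inequality bounds their sums by $O(t^{7/10})$ in $L^q$. On $\{\chi_a(t)=1\}$ we obtain
\begin{equation}\label{sample}
\textstyle\frac1t\sum^{(a)}f=p_a[f]+o_*,\qquad\frac1t\sum^{(a)}fe=o_* .
\end{equation}
For $a=i^*$ and $f=1$ or $f=s^2$, the left side of the first identity is an i.i.d.\ average. Thus $[1]=1+o_*$ and $[s^2]=v+o_*$.

\emph{Step 2: one clean link.}
Let $(j,j')$ be a link of the clean path. The update of $g_{j'}^r$ is projected gradient descent for the convex losses $\frac12\one\{J=j'^*\}(\langle g,z_{j'}^r\rangle-\lambda F)^2$. With steps $l^{-1/2}$ on a simplex, the regret against any fixed point is at most
\[
\sqrt t+\frac12\sum_{l\le t}l^{-1/2}\|\nabla_l\|^2
\]
for every sequence of losses, where $\nabla_l$ is the gradient used in round $l$ \cite{zinkevich}. Here $\|\nabla_l\|^2$ is $O(l^{2/5})$ in $L^q$, so this bound is $t\,o_*$.

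Compare with the vertex $j$ of the simplex, and substitute $\lambda F=\kappa s-\kappa\theta e$. The terms in $e^2$ cancel. The class $j'^*$ is never exposed, so \eqref{sample} gives
\[
[(y_{j'}^r-\kappa s)^2]\le[(z_{j'j}^r-\kappa s)^2]+o_* .
\]
Now $z_{j'j}^r$ is the saturated value of $y_j^{r-1}+w$, where $w$ is fresh noise. Saturation does not increase the distance to $\kappa s$ when $|\kappa s(l)|\le l^{1/10}$. By the Gaussian tail bound, the other rounds contribute $o_*$. Expanding the square and applying Burkholder's inequality to the terms in $w$ yields
\begin{equation}\label{hop}
[(y_{j'}^r-\kappa s)^2]\le[(y_j^{r-1}-\kappa s)^2]+\sigma^2+o_* .
\end{equation}

\emph{Step 3: the clean path.}
Iterate \eqref{hop} from $i$ back to the leader:
\[
[(y_i-\kappa s)^2]\le(\kappa-1)^2v+\Delta\sigma^2+o_* .
\]
Since $2\lambda-v-\Delta\sigma^2\ge\lambda$, expansion gives
\[
[y_i^2]+\lambda\le2\lambda[y_is]/v+o_* .
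\]
For unexposed $a\in\mathcal A_i$, \eqref{rot} and \eqref{sample} give $V_a/t=p[y_i^2]+o_*$ and $Q_a/t=p[y_is]/v+o_*$. Put $\beta=\lambda pt$. Outside an event of probability $O(t^{-2})$, every such class satisfies
\begin{equation}\label{Qlow}
Q_a\ge(V_a+\beta)/(3\lambda).
\end{equation}

\emph{Step 4: the error and the envelope.}
Keep $\beta$ fixed and use \eqref{SV}. By Lemma~\ref{le2}, the expectation of $S^2/(V+\beta)^2$ grows in round $l$ by at most
\[
\E\frac{v\bar y(l)^2}{(V(l)+\beta)^2}\le v\,\E\Big(\frac1{V(l-1)+\beta}-\frac1{V(l)+\beta}\Big).
\]
It is therefore at most $2/\beta$. With \eqref{Qlow},
\[
\E\big(\chi_a(t)(\tilde\theta_a-\theta)^2\big)\le36\lambda D/t+O(t^{-2}).
\]
At least half of the $\tilde\theta_a$ are as far from $\theta$ as their median, and more than $m/4$ of those are unexposed. Hence
\begin{equation}\label{med}
(\hat\theta_i-\theta)^2\le\frac4m\sum_{a\in\mathcal A_i}\chi_a(t)(\tilde\theta_a-\theta)^2,
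\end{equation}
which proves \eqref{rate}. The tracking bound follows from \eqref{filter}.

For large $t$, \eqref{Qlow} and $1+V_a\le1+t^{6/5}\le t^2$ give $R_a^2\le72\lambda D\ln(mt/\alpha)/t$ for more than $3m/4$ classes. The Borel--Cantelli lemma gives the bound on $\tau_i$.

For the converse, let the attacker put zero on every link that it controls. The data of $i$ then do not depend on $\theta$.
\end{IEEEproof}

\begin{rmk}
With $\Delta=N$ and $D=N$, the agents need no knowledge of the topology or of the number of attackers. This covers the local model of \cite{gao}, in which each agent has at most $L'$ Byzantine in-neighbors and $P$ attacked in-links, taken here as fixed sets. Suppose that the leader's own links are unattacked. Suppose also that every nonempty set of followers has a member who hears the leader or has $L'+P+1$ in-neighbors outside the set. Applied to the normal followers without a clean path, this condition shows that there are none. The methods of \cite{leblanc,up,yi} need stronger graph conditions, but they use no keys.
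\end{rmk}

\subsection{The Price of Hybrid Attacks}

The error in Theorem~\ref{th2} grows with $D$, and so roughly with $L^2$. We now ask whether another key distribution or another detector can avoid such growth.

Consider the basic situation in which the leader broadcasts $s(t)$ once per round. Each follower hears it over its own attackable link, and followers do not communicate. A \emph{defense} consists of an affine watermark and, for each follower, estimates $\hat\theta_i(t)$ and an alarm time $T_i$. These are arbitrary causal functions of that follower's keys and observations. The defense has \emph{level} $\alpha$ if $\Prob(T_i<\infty)\le\alpha$ without attack, for all $i$ and $\theta$.

\begin{defn}
The \emph{risk} of a defense is
\[
\max_i\,\limsup_{t\to\infty}\frac{2t}{\sigma^2}\sup_{\theta,\ \mathrm{attack}}\E\big((\hat\theta_i(t)-\theta)^2\one\{T_i>t\}\big).
\]
The \emph{price} $\Gamma(N,L)$ is the limit, as $\alpha\downarrow0$, of the infimum of the risk over defenses of level $\alpha$.
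\end{defn}

The infimum is monotone in $\alpha$, so the limit exists. Without an attacker, sending $\sqrt2\,\theta$ and averaging gives mean-square error $\sigma^2/(2t)$. Thus $\Gamma$ is the factor lost by requiring every attack to be either detected or harmless.

\begin{Theorem}\label{th3}
Under Assumptions~\ref{as1} and~\ref{as2}, the broadcast problem satisfies:
\begin{enumerate}
\item[(i)] $\Gamma(N,0)=4$ and $\Gamma(N,N-1)=4N$.
\item[(ii)] For $1\le L<N$,
\[
c\min\{N,L^2\}\le\Gamma(N,L)\le\min\{4N,\,CL^2\ln N\}.
\]
If $N\le L^d$ for an integer $d$, then also $\Gamma(N,L)\le Cd^2L^2$.
\item[(iii)] If $L/\sqrt N\to\infty$, then $\Gamma(N,L)/(4N)\to1$.
\end{enumerate}
\end{Theorem}

The lower bound has two parts. First, almost all of some follower's information can be imitated by the others, through contributions whose norms sum to at most one. Second, a small contribution can be produced while capturing its owner only with small probability. The first part is the following lemma.

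\begin{Lemma}\label{le3}
Let $\mathcal H_1,\dots,\mathcal H_N$ be closed subspaces of a real Hilbert space, with orthogonal projections $\Pi_i$. Let $\|\phi\|\le1$ and $\gamma>N^{-1/2}$. There are an index $i$ and vectors $\psi_j\in\mathcal H_j$, $j\ne i$, such that
\[
\sum_{j\ne i}\|\Pi_i\psi_j\|<1,\qquad\Big\|\Pi_i\phi-\sum_{j\ne i}\Pi_i\psi_j\Big\|<\gamma .
\]
\end{Lemma}

\begin{IEEEproof}
Let $\mathcal C_i$ consist of the vectors $\zeta+\sum_{j\ne i}\xi_j$ with
\[
\zeta\in\mathcal H_i,\quad\|\zeta\|<\gamma,\quad\xi_j\in\Pi_i\mathcal H_j,\quad\textstyle\sum_j\|\xi_j\|<1 .
\]
This set is convex and open in $\mathcal H_i$. Suppose that $\Pi_i\phi\notin\mathcal C_i$ for every $i$. Let $\Pi_{ij}$ be the projection onto the closure of $\Pi_i\mathcal H_j$. Separation gives unit vectors $f_i\in\mathcal H_i$ with
\[
\langle f_i,\phi\rangle\ge\gamma+a_i,\qquad a_i=\max_{j\ne i}\|\Pi_{ij}f_i\| .
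\]
The vector $f_i-\Pi_{ij}f_i$ lies in $\mathcal H_i$ and is orthogonal to $\Pi_i\mathcal H_j$. It is therefore orthogonal to $\mathcal H_j$. Using this also with $i$ and $j$ exchanged,
\[
\langle f_i,f_j\rangle=\langle\Pi_{ij}f_i,\Pi_{ji}f_j\rangle\le a_ia_j\qquad(i\ne j).
\]
It follows that
\[
N\gamma+\sum_ia_i\le\Big\|\sum_if_i\Big\|\le\sqrt N+\sum_ia_i,
\]
which contradicts $\gamma>N^{-1/2}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th3}]

\textbf{Part A: upper bounds.}
Use the Gaussian watermark with $L$-separating sets, $p_a=1/D$, and no extra classes. Let $y_i$ be the received value. We refine Algorithm~\ref{al1} by removing the fluctuation caused by the watermark itself. Put
\begin{align*}
W_a(\vartheta)&=\textstyle\vartheta\sum^{(a)}(M^2-F^2)+(1-\vartheta^2)\sum^{(a)}MF,\\
\check\theta_a&=\sat_1\big((U_a-W_a(\tilde\theta_a))/Q_a\big),
\end{align*}
with $\check\theta_a=0$ if $Q_a=0$. Note that $W_a(\theta)=\sum^{(a)}se$. The estimate is a median of the $\check\theta_a$. The alarm is raised when some $a\in\mathcal A_i$ first violates
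\begin{equation}\label{alarm}
\begin{aligned}
|Q_a-t/D|&\le\Lambda t^{3/4},\\
V_a-(1+\tilde\theta_a^2+\sigma^2)t/D&\le\Lambda t^{3/4}.
\end{aligned}
\end{equation}

Without attack, $U_a,Q_a,V_a$ are i.i.d.\ sums with means $\theta t/D$, $t/D$ and $(v+\sigma^2)t/D$. Let $\Xi$ be the supremum, over $a$ and $t$, of their absolute deviations divided by $t^{3/4}$. Eighth moments give $\Prob(\Xi>x)=O(x^{-8})$, uniformly in $\theta$. Treating $\Xi t^{3/4}\le t/(2D)$ and its complement separately gives $|\tilde\theta_a-\theta|t/D\le4\Xi t^{3/4}$. There is thus no alarm if $9\Xi\le\Lambda$, and a large constant $\Lambda$ gives level $\alpha$.

Under an attack, work on $\{T_i>t,\ \chi_a(t)=1\}$. There $V_a=O(t)$ and $Q_a=t/D+O(t^{3/4})$. Outside an event of probability $O(t^{-2})$, inequality \eqref{ville} with $\alpha'=t^{-2}$ gives
\[
S(t)=O(\sqrt{t\ln t}),\qquad\tilde\theta_a-\theta=O(\sqrt{\ln t/t}).
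\]
Outside another such event, the sums $\sum^{(a)}$ of $M^2-F^2$, $MF$ and $s^2$ are within $t^{3/4}$ of their means. Hence $W_a(\tilde\theta_a)-W_a(\theta)=o(\sqrt t)$. By \eqref{rot} and \eqref{alarm},
\begin{align*}
\textstyle\sum^{(a)}(y_i-s)^2&=\textstyle V_a-2vQ_a-2\theta S(t)+\sum^{(a)}s^2\le\beta_t,
\end{align*}
where $\beta_t=\sigma^2t/D+O(t^{3/4})$ is deterministic. Also,
\[
|\check\theta_a-\theta|\le\frac{|\sum^{(a)}(y_i-s)e|+o(\sqrt t)}{t/D-O(t^{3/4})}.
\]

Drop the terms of the last sum from the first round in which $a$ is exposed or the running sum of $(y_i-s)^2$ exceeds $\beta_t$. This changes nothing on our event. By Lemma~\ref{le2}, what remains is a martingale with second moment at most $v\beta_t$. Therefore
\[
\E\big((\check\theta_a-\theta)^2\chi_a(t)\one\{T_i>t\}\big)\le(2\sigma^2D+o(1))/t
\]
uniformly. The risk is at most $4D$ if $m=1$. In general it is at most $16D$, by the argument for \eqref{med}. Lemma~\ref{le1} now gives all the upper bounds.

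\medskip
\textbf{Part B: lower bounds.}
Fix a defense of level $\alpha$, and numbers $\theta_0\in(0,1)$, $\gamma>N^{-1/2}$ and $H>0$.

\emph{Step 1: choosing the victim.}
Put $X=M\theta_0+F$ and $\phi=(M-F)/\sqrt2$. Work in the Hilbert space of square-integrable $\mathbb R^{n_s}$-valued functions of one round's watermark and keys. In this part, $\|\cdot\|$ is its norm and $|\cdot|$ is the Euclidean norm. The power constraint at $\theta=-1$ gives $\|\phi\|\le1$.

Let $\mathcal H_j$ be the subspace of functions of $(X,Z_j)$. Lemma~\ref{le3} gives a victim $i$ and functions $\psi_j$ such that
\[
\Pi_i\phi=\zeta+\sum_{j\ne i}\xi_j,\qquad\xi_j=\Pi_i\psi_j,
\]
with $\|\zeta\|<\gamma$ and $\sum_j\|\xi_j\|<1$. These inequalities are strict. By density, we may take each $\psi_j(X,Z_j)$ bounded and uniformly Lipschitz in $X$. Each $\xi_j$ is then bounded too.

Fix a large horizon $t$. Let $\delta=\sigma(1+\theta_0)/\sqrt{2t}$ and $\theta=\theta_0+h\delta$, where $|h|\le H$. In each round the attacker sends the victim
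\begin{equation}\label{attack}
\Big(1-\frac{h\delta}{1+\theta_0}\Big)s+\frac\sigma{\sqrt t}\sum_{j\ne i}u_j\psi_j(s,Z_j).
\end{equation}
Follower $j$ must be captured only when its coefficient $u_j$ first becomes nonzero. We ignore the budget $L$ until Step 4.

Reveal $X$ to the victim. Its \emph{data} in a round are then $(X,Z_i,Y)$, where $Y=(y_i-X)/\sigma$. The coefficients $u_j$ will depend on earlier data and on coins, as Assumption~\ref{as2} allows. They will be bounded independently of $t$.

\emph{Step 2: reduction to a Gaussian model.}
By \eqref{attack}, $Y=t^{-1/2}\eta+w$, where $w$ is standard normal and
\[
\eta=h\phi-h^2\delta M/\sqrt2+\sum_ju_j\psi_j(s,Z_j).
\]
This differs from $\eta_0=h\phi+\sum_ju_j\psi_j(X,Z_j)$ by $O(\delta)$ in norm.

Let $\mathbf Q_\eta$ be the law of $(X,Z_i,t^{-1/2}\eta+w)$. Let $\mathfrak h$ be the Hellinger distance, so that $1-\mathfrak h^2$ is the affinity. Conditioning on the watermark and all keys gives
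\begin{equation}\label{hel}
\mathfrak h^2(\mathbf Q_\eta,\mathbf Q_{\eta'})\le\|\eta-\eta'\|^2/(8t).
\end{equation}
For bounded $\eta'$, let $\eta_1,\eta_2$ be copies of $\eta'-\Pi_i\eta'$ that are independent given $(X,Z_i)$. Their conditional means vanish, so
\begin{equation}\label{chi}
\chi^2(\mathbf Q_{\eta'}\Vert\mathbf Q_{\Pi_i\eta'})=\E\exp(\eta_1^\top\eta_2/t)-1=O(t^{-2}).
\end{equation}

Take $\eta'$ to be $\eta_0$ with $\phi$ replaced by a bounded $\phi'$. Since $\mathfrak h^2\le\chi^2$, the triangle inequality gives
\[
\sqrt t\,\mathfrak h(\mathbf Q_\eta,\mathbf Q_{\Pi_i\eta_0})\le H\|\phi-\phi'\|+o(1),
\]
uniformly over bounded coefficients. As $\phi'$ is arbitrary, the conditional affinity in each round is $1-o(1/t)$. The affinity over $t$ rounds is at least $(1-o(1/t))^t\to1$. Up to $o(1)$ in total variation, the joint law of coins and data is thus that of the model
\begin{equation}\label{ideal}
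Y=t^{-1/2}\Big(h\zeta+\sum_j(h+u_j)\xi_j\Big)+w .
\end{equation}
Let $\mathbf P_h$ be the law of $t$ rounds of data with $Y=t^{-1/2}h\zeta+w$. Note that $\mathbf P_0$ is exactly the attack-free law at $\theta_0$.

\emph{Step 3: reaching $\mathbf P_h$ with few captures.}
The choice $u_j=-h$ turns \eqref{ideal} into $\mathbf P_h$, but captures every other follower. We show that $2|h|+o(1)$ captures suffice on average.

Number the other followers $1,\dots,N-1$, and put
\[
Y^0=t^{-1/2}h\zeta+w,\qquad Y^j=Y^{j-1}+t^{-1/2}(h+u_j)\xi_j .
\]
Stage $j$ chooses $u_j$ from its own coins and the past of $(X,Z_i,Y^j)$. That past can be computed from earlier data and coefficients. Each stage is a randomized map from one process to the next, with no feedback to earlier stages.

Put $\mu=|h|\,\|\xi_j\|$. We construct stage $j$ so that an input with law $\mathbf P_h$ gives an output within $o(1)$ of $\mathbf P_h$, and $j$ is captured with probability at most $2\mu+o(1)$. Randomized maps contract total variation, so the claim then follows by induction on $j$.

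If $\mu=0$, do nothing. If $\mu\ge1$, capture $j$ at once and set $u_j=-h$. Otherwise, let $\varpi$ be the conditional probability that $j$ has been captured, given the past output of the stage. It is computed under the input law $\mathbf P_h$, and is initially zero. Before each round:
\begin{itemize}
\item If $\varpi<\mu$ and $j$ is free, capture it with probability $(\mu-\varpi)/(1-\varpi)$. The conditional probability of capture becomes $\bar\varpi=\max\{\varpi,\mu\}$.
\item Set $u_j=-h/\bar\varpi$ if $j$ is captured, and $u_j=0$ otherwise.
\end{itemize}
Then $|u_j|\le1/\|\xi_j\|$. Given the past output, $h+u_j$ has mean zero and is independent of the current $(X,Z_i)$. The calculation in \eqref{chi} gives a divergence of $O(t^{-2})$ per round, so the output law is within $o(1)$ of $\mathbf P_h$.

It remains to bound the capture probability. Let $f_1,f_0$ be the densities of the next output when $j$ is captured and free, and put $f=\bar\varpi f_1+(1-\bar\varpi)f_0$. The next value of $\varpi$ is $\bar\varpi f_1/f$. Its conditional mean is $\bar\varpi$, and its conditional variance is
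\begin{align*}
\bar\varpi^2(1-\bar\varpi)^2\!\int\frac{(f_1-f_0)^2}{f}
&\le\bar\varpi^2\,\E\big(e^{h^2|\xi_j|^2/(\bar\varpi^2t)}-1\big)\\
&=(1+o(1))\mu^2/t .
\end{align*}
The expectation here is over the current $(X,Z_i)$. In the first round $\bar\varpi=\mu$, and always $(\bar\varpi-\mu)^2\le(\varpi-\mu)^2$. Summing the variances gives $\E(\bar\varpi-\mu)^2\le(1+o(1))\mu^2$ in round $t$. The capture probability is $\E\bar\varpi\le2\mu+o(1)$, as required.

\emph{Step 4: the risk.}
Abandon the attack if it would exceed $L$ captures. By Markov's inequality, the resulting admissible attack gives data within $\epsilon+o(1)$ of $\mathbf P_h$ in total variation, where $\epsilon=2H/L$.

The Kullback--Leibler divergence of $\mathbf P_h$ from $\mathbf P_0$ is at most $H^2\gamma^2/2$. Since $\mathbf P_0(T_i\le t)\le\alpha$, data processing gives
\[
\mathbf P_h(T_i\le t)\le\epsilon_\alpha:=\frac{H^2\gamma^2/2+\ln2}{\ln(1/\alpha)} .
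\]
The family $\mathbf P_h$ has Fisher information $\|\zeta\|^2<\gamma^2$. The prior $H^{-1}\cos^2(\pi h/(2H))$ on $[-H,H]$ has Fisher information $\pi^2/H^2$. By the van Trees inequality \cite{gl}, every estimator of $h$ has Bayes mean-square error at least $(\gamma^2+\pi^2/H^2)^{-1}$.

Apply this to $\sat_H((\hat\theta_i(t)-\theta_0)/\delta)$, whose squared error is at most $4H^2$. The risk of the defense is at least
\[
(1+\theta_0)^2\big((\gamma^2+\pi^2/H^2)^{-1}-4H^2(\epsilon+\epsilon_\alpha)\big).
\]
This bound does not depend on the defense. Letting $\theta_0\uparrow1$, $\gamma\downarrow N^{-1/2}$ and $\alpha\downarrow0$ gives
\begin{equation}\label{master}
\frac{\Gamma(N,L)}4\ge\Big(\frac1N+\frac{\pi^2}{H^2}\Big)^{-1}-4H^2\epsilon .
\end{equation}

For (ii), take $H=\min\{\sqrt N,L\}/176$. The right side is then at least $H^2/11-H^2/22$.

For (iii), put $R=L/\sqrt N$ and $H=R^{1/4}\sqrt N$. The right side equals
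\[
N\big((1+\pi^2R^{-1/2})^{-1}-8R^{-1/4}\big).
\]

For $L=N-1$, use $u_j=-h$, so that $\epsilon=0$, and let $H\to\infty$. For $L=0$, take every $\psi_j=0$ and $\zeta=\Pi_i\phi$. The same argument, with $\|\zeta\|\le1$ and $\epsilon=0$, gives $\Gamma\ge4$. This proves (i).
\end{IEEEproof}

Step 3 steers a posterior martingale, in the spirit of \cite{am}. It uses adaptive captures and knowledge of past keys. Removing both powers weakens the lower bound by at most a logarithm. The proof adapts a Fourier construction of the kind used for estimating a null distribution \cite{cj}.

\begin{proposition}\label{pr1}
Let $1\le L<N$. Allow only attacks that choose their captured followers before round $1$, possibly at random, and then apply one fixed function of $s(t)$ and the captured keys of round $t$. The price is still at least $c\min\{N,L^2/\ln(2N)\}$.
\end{proposition}

\begin{IEEEproof}
We replace Step 3. Let $g$ be the $\mathcal N(0,1/2)$ density. Fix a real Schwartz function $k_1$ whose Fourier transform equals $1$ on $[-1,1]$. Put $k(z)=\Omega k_1(\Omega z)$ with $\Omega\ge1$. The transform of $g-g*k$ vanishes on $[-\Omega,\Omega]$. From $\|f\|_1\le C(\|\hat f\|_2+\|\hat f'\|_2)$ we obtain
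\[
\|g-g*k\|_1\le Ce^{-\Omega^2/8}.
\]

For $|x|\le\mu$, let $\nu_x$ be a unit point mass at $x$ plus the measure with density
\[
k(z)-k(z-x)+\int_{-\mu}^{\mu}|k'(z-x')|\,dx' .
\]
This density is nonnegative. The total mass is $1+2\mu\Omega\|k_1'\|_1$ for every $x$, and $\|(\nu_x-\nu_0)*g\|_1\le Ce^{-\Omega^2/8}$.

For each $j$ with $\xi_j\ne0$, take $\mu=H\|\xi_j\|$ and $x=h\|\xi_j\|$. Draw $z_j$ independently from the normalized $\nu_x$, and fix $u_j=z_j/\|\xi_j\|-h$. Set the other $u_j$ to zero. The expected number of captures is at most $CH\Omega$. Step 2 applies conditionally on the $z_j$, and then unconditionally by dominated convergence.

Condition on the sequence $(X,Z_i)$. Over $t$ rounds, follower $j$ shifts the Gaussian vector in \eqref{ideal} by $z_j$ times a vector whose squared length tends to $1$. When this squared length is at most $2$, the data depend on $z_j$ only through $z_j$ plus Gaussian noise of variance at least $1/2$. Replacing $\nu_x$ by $\nu_0$, one follower at a time, thus changes the law by at most $CNe^{-\Omega^2/8}+o(1)$.

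The $z_j$ are now independent of $h$. Even if they are revealed, the Fisher information for $h$ is $\|\zeta\|^2$. Their second moments are bounded in terms of $H$ and $\Omega$. The divergence from $\mathbf P_0$ is therefore bounded independently of the defense, and the alarm term again vanishes as $\alpha\downarrow0$. So \eqref{master} holds with
\[
\epsilon=CH\Omega/L+CNe^{-\Omega^2/8}.
\]
Take $\Omega$ to be a large constant times $\sqrt{\ln(2N)}$, and $H$ to be a small constant times $\min\{\sqrt N,L/\Omega\}$.
\end{IEEEproof}

\begin{rmk}
Theorem~\ref{th3} allows keys that are correlated, noisy or secret-shared among the followers. When $L\gg\sqrt N$, no such design is asymptotically better than revealing each sample of the watermark to one follower. In digital authentication, by contrast, secret sharing makes the overhead linear in $L$ \cite{dfy}. The lower bounds do not cover nonlinear encoding, keys that are dependent across rounds, or followers who exchange messages. In particular, we do not claim that \eqref{rate} is optimal on every graph.
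\end{rmk}

\section{Platooning Example}\label{s4}

The figures in this section follow from the theorems; no simulation is reported. Take the vehicle model of \cite{gao}, with sampling period $1$ and powertrain lag $1.2$. Let the state consist of two consecutive speeds. Then $\rho_1=-1/6$ and $\rho_2=7/6$. With $b_1=0$, the gains are $K_1=[1/6,-1/6]$ and $K_2=[0,1]$, and $\theta$ is the leader's normalized cruise speed.

Let each of six followers hear up to two predecessors. Suppose that vehicles $1$, $3$ and $5$ are Byzantine, and that every link outside $0\to2\to4\to6$ is attacked. Without keys, even one Byzantine vehicle cannot be tolerated on this topology, because two vehicles form a cut \cite{dolev}. With $D=\Delta=6$, Theorem~\ref{th2} gives speed tracking at rate $O(1/k)$ for vehicles $2$, $4$ and $6$. Theorem~\ref{th1} certifies their estimates from the first round.

If the six followers instead hear a common broadcast, link attacks alone cost exactly a factor $4$, or $6.0$ dB. With five insiders the factor is exactly $24$, or $13.8$ dB.

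Sharing classes helps in a large fleet. For $L=2$, the construction in Lemma~\ref{le1}(b) with $q=17$ and $d=2$ serves $4913$ followers with $D=289$. Its risk is at most $4624$, compared with the bound $19652$ for one class per follower.

\section{Conclusion}\label{s5}

This paper has studied affine watermarks when Byzantine agents share their keys with a link attacker. For a trusted leader with a bounded constant invariant, a Gaussian watermark certifies each follower's error over both stages, and one clean path suffices for tracking. For a common broadcast with i.i.d.\ keys, the price of security rises from exactly $4$ to exactly $4N$, with order $\min\{N,L^2\}$ up to a factor $\log N$. Closing that gap when $N$ is superpolynomial in $L$, and treating leaders with unknown inputs, remain open.

\end{document}
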